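# Optimal Estimation of a Moving Average Parameter near the Unit Root in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The correlation parameters in nonparametric regression can usually be estimated about as well as if the regression function were known. We show that this fails near the boundary of the Gaussian MA(1) model. For independent uniform design points and a regression function in a Sobolev ball of known integer order $m\ge1$, we find the local minimax rate, in probability, for the moving average parameter $\gamma$ throughout $[-1,1]$, and construct one estimator that attains it everywhere. In the cubic spline class $m=2$, the usual normal limit with variance $(1-\gamma^2)/n$ is attainable when $1-|\gamma|\gg n^{-7/11}$. Closer to the boundary the attainable accuracy deteriorates, and at the unit root the rate is $n^{-20/27}$ in place of the parametric $n^{-1}$. For $m\ge2$, the upper bounds extend to an unknown design density lying between known positive constants.

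*AMS subject classifications.* Primary 62G08; secondary 62M10, 62C20, 62G20.

*Key words and phrases:* correlated data, minimax rate, moving average, quadratic functional, unit root.

## 1 Introduction

Consider observations

$$Y_i=\eta(x_i)+\epsilon_i,\qquad \epsilon_i=a_i-\gamma a_{i-1},\qquad i=1,\dots,n,\tag{1.1}$$

where the $x_i\sim U(0,1)$ and $a_i\sim N(0,\sigma^2)$ are all independent, $|\gamma|\le1$, and the roughness $J(\eta)=\int_0^1(\eta^{(m)})^2dx$ is bounded. Gu and Han (2008) selected $\gamma$ jointly with the smoothing parameter of a spline, and developed the asymptotics for $\gamma$ bounded away from $\pm1$. In their simulations of (1.1), the estimates of

$$\delta=\log\{(1+\gamma)/(1-\gamma)\}$$

broke down for large $|\gamma|$, and they observed that the sample size required depends on $\gamma$. We ask how large a sample *any* method requires, and more generally how accurately $\gamma$ can be estimated as a function of $n$ and $\kappa=1-|\gamma|$.

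When $\eta$ is known, accuracy improves towards the boundary. The asymptotic variance is $(1-\gamma^2)/n$ at interior points, and the error is of order $1/n$ at the unit root. With $\eta$ unknown, this improvement stops and then reverses, however large $m$ is.

**Example 1.1 (Cubic spline class)** For $m=2$, the optimal rates are as follows.

| Distance to the unit root | Optimal order of $\lvert\hat\gamma-\gamma\rvert$ |
|---|---|
| $n^{-7/11}\le\kappa\le1$ | $(\kappa/n)^{1/2}$ |
| $n^{-2/3}\le\kappa\le n^{-7/11}$ | $\kappa^{-1/9}n^{-8/9}$ |
| $n^{-20/27}\le\kappa\le n^{-2/3}$ | $\kappa^{-1}n^{-40/27}$ |
| $0\le\kappa\le n^{-20/27}$ | $n^{-20/27}$ |

Estimation of $\delta$ that is consistent uniformly over a Sobolev ball is possible exactly when $n\kappa^{27/20}\to\infty$. □

The reason is that $\sigma^2\kappa^2$ is the variance of a white noise component of the errors, while under a random design the unresolved part of $\eta$ also resembles white noise. Our lower bound uses this at two scales. One component of $\eta$ masks the directions in which the errors are nearly degenerate, and a much finer component imitates a change in $\kappa$.

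The rate $1/n$ in parametric models goes back to Sargan and Bhargava (1983); see also Tanaka (1990), Davis and Dunsmuir (1996), and Davis and Song (2011). With a nonparametric mean, root-$n$ results for error parameters were obtained by Hall and Van Keilegom (2003), Gu and Han (2008), and Tecuapetla-Gómez and Munk (2017), among others.

The closest minimax results known to us concern the variance of independent errors; see Wang, Brown, Cai, and Levine (2008), Robins, Li, Tchetgen, and van der Vaart (2008), Shen, Gao, Witten, and Han (2020), and Aronow and Lopatto (2026). With one random covariate and smoothness $s$, the rate there is $n^{-1/2}\vee n^{-4s/(4s+1)}$, so the mean function affects it only when $s<1/4$. We borrow from that work the idea of letting a random mean imitate noise. We know of no earlier minimax result for the moving average boundary with a nonparametric mean.

Section 2 sets up the problem and reduces it to independent observations. The estimators are derived in Section 3, and their optimality is proved in Section 4. Section 5 contains some remarks, and the Appendix proves a random matrix inequality.

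## 2 Formulation and Block Contrasts

Fix an integer $m\ge1$ and constants $\rho>0$ and $0<\sigma_-\le\sigma_+$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(0,1)$, and let

$$\mathcal F=\{\eta:\|\eta\|^2+J(\eta)\le\rho\},\qquad \Theta=\mathcal F\times[-1,1]\times[\sigma_-,\sigma_+].$$

The symbols $\lesssim$, $\asymp$, $O_p$ and $o_p$ are uniform over the parameters $(\eta,\gamma,\sigma)\in\Theta$ under discussion. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

Define three thresholds $\kappa_1<\kappa_2<\kappa_3$ by

$$\kappa_1=n^{-\frac{2m(2m+1)}{(m+1)(4m+1)}},\qquad \kappa_2=n^{-\frac m{m+1}},\qquad \kappa_3=n^{-\frac{4m-1}{4m+3}}.$$

For $0\le\kappa\le2$, put $\bar\kappa=\kappa\vee\kappa_2$ and

$$\nu_n(\kappa)=\Big(\frac{\bar\kappa^3}n\Big)^{1/2}+\Big(\frac{\bar\kappa}n\Big)^{\frac{4m}{4m+1}},\qquad r_n(\kappa)=\frac{\nu_n(\kappa)}{\kappa+\nu_n(\kappa)^{1/2}}.\tag{2.1}$$

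These will be the rates for $\kappa^2$ and for $\gamma$, respectively. The ratio of the second term of $\nu_n$ to the first is $(\kappa_3/\bar\kappa)^{(4m+3)/(8m+2)}$, and the second term equals $\kappa_1^2$ when $\bar\kappa=\kappa_2$. Hence

$$r_n(\kappa)\asymp\begin{cases}(\kappa/n)^{1/2},&\kappa\ge\kappa_3,\\ \kappa^{-1/(4m+1)}n^{-4m/(4m+1)},&\kappa_2\le\kappa\le\kappa_3,\\ \kappa_1^2/\kappa,&\kappa_1\le\kappa\le\kappa_2,\\ \kappa_1,&\kappa\le\kappa_1.\end{cases}\tag{2.2}$$

In particular, $(\kappa/n)^{1/2}\lesssim r_n(\kappa)\lesssim n^{-1/2}$.

The error covariance is $\sigma^2\Sigma_\gamma$, where $\Sigma_\gamma$ is tridiagonal with entries $1+\gamma^2$ and $-\gamma$. Its eigenvectors are $(\sin i\theta_j)_{i\le n}$, where $\theta_j=\pi j/(n+1)$, and its eigenvalues are $f_\gamma(\theta_j)$, where

$$f_\gamma(\theta)=(1-\gamma)^2\cos^2(\theta/2)+(1+\gamma)^2\sin^2(\theta/2).$$

Let $L=\Sigma_1$ if $\gamma\ge0$ and $L=\Sigma_{-1}$ otherwise. With $\kappa=1-|\gamma|$ and $t>0$,

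$$\Sigma_\gamma=(1-\kappa)L+\kappa^2I\ge\tfrac18(L+\kappa^2I),\qquad \{(L+t^2I)^{-1}\}_{ii}\le\frac1{2t}.\tag{2.3}$$

For the first inequality, $0\le L\le4I$ gives both $\Sigma_\gamma\ge\kappa^2I$ and $\Sigma_\gamma\ge(1-\kappa/2)^2L\ge L/4$. For the second, expand the inverse in powers of the adjacency matrix of the path. A diagonal entry is then a positively weighted count of closed walks, and is at most its value $(t^4+4t^2)^{-1/2}$ on the infinite path.

We now cut the series into consecutive blocks of even length $b\ge4$. The weights $w_t=(2/b)^{1/2}\sin(2\pi t/b)$, $t=1,\dots,b$, satisfy

$$\sum w_t=0,\qquad \sum w_t^2=1,\qquad \sum w_t^4\le2/b,\qquad w_b=0.$$

For block $l$, define

$$\xi_l(g)=\sum_tw_t\,g(x_{(l-1)b+t}),\qquad Z_l=\sum_tw_tY_{(l-1)b+t}=\xi_l(\eta)+e_l.$$

Since $w_b=0$, the pairs $(\xi_l,e_l)$ are independent and identically distributed, with $e_l$ independent of $\xi_l$. Write $A=\sigma^2(1-\gamma)^2$ and $B=\sigma^2(1+\gamma)^2$. As $(w_1,\dots,w_{b-1})$ is an eigenvector of the covariance matrix of order $b-1$, one has $e_l\sim N(0,v)$ with

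$$v=\sigma^2f_\gamma(2\pi/b)=A+4\sigma^2\gamma\sin^2(\pi/b),\qquad A/2\le v\lesssim u:=b^{-2}+(1-\gamma)^2.\tag{2.4}$$

The alternating weights $(-1)^tw_t$ have the same properties, with $(\gamma,A)$ replaced by $(-\gamma,B)$.

For $g$ and $g'$ with mean zero, direct expansion gives

$$E\,\xi_l(g)\xi_l(g')=\langle g,g'\rangle,\qquad E\,\xi_l(g)^2\xi_l(g')^2\le3\|g\|^2\|g'\|^2+\frac2b\|gg'\|^2.\tag{2.5}$$

Our estimators are unchanged when a constant is added to $\eta$, so in analyzing them we take $\eta$ to have mean zero.

For $k$ a power of two, let $S_k$ be the space of mean zero piecewise polynomials of degree less than $m$ on $k$ equal intervals. These spaces are nested, and $\dim S_k\le mk$. Let $\Pi_k$ be the orthogonal projection on $S_k$, and let $\{\phi\}$ be an orthonormal basis. Legendre polynomials and Taylor's formula on each interval give the standard bounds

$$\sum_\phi\phi(x)^2\le m^2k,\qquad \|\eta-\Pi_k\eta\|^2\lesssim k^{-2m},\qquad \|\eta-\Pi_k\eta\|_\infty^2\lesssim k^{1-2m}.\tag{2.6}$$

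The representer of $\xi_l$ in $S_k$ is $X_{l,k}=\sum_\phi\xi_l(\phi)\phi$.

## 3 Correlation Parameter Estimation

We first describe a basic procedure for a stretch of $n$ consecutive observations. It will be applied to parts of the sample, with $n$ replaced by their lengths. One observation is discarded between successive parts, which makes the parts independent.

Call $b$ *admissible* if it is even and $4\le b\le c_0/\kappa_2$. Let $N=\lfloor n/(2b)\rfloor$, and let $k\le K$ be the smallest powers of two with

$$k\ge(nb)^{1/(2m+1)},\qquad K\ge(nb)^{2/(4m+1)}.$$

For $c_0\le1$ one has, with constants depending only on $m$,

$$k/N\asymp b^2k^{-2m}\le(b\kappa_2)^{\frac{2m+2}{2m+1}}\le b\kappa_2.\tag{3.1}$$

We fix $c_0=c_0(m)$ so small that $\vartheta=4m^2/\lfloor N/(2k)\rfloor$ is at most $4^{-m}/2$.

The first $N$ blocks produce a pilot estimate of $\eta$ by successive refinement, as in the multilevel method of Krieg (2019). Start from $\hat\eta_{-1}=0$. For $j=0,\dots,\log_2k$, take $N_j=2^j\lfloor N/(2k)\rfloor$ unused blocks and set

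$$\hat\eta_j=\hat\eta_{j-1}+\frac1{N_j}\sum_l\{Z_l-\xi_l(\hat\eta_{j-1})\}X_{l,2^j}.\tag{3.2}$$

Call the last iterate $\hat\eta$.

On the next $N$ blocks, form the residuals $R_l=Z_l-\xi_l(\hat\eta)$ and

$$T=\frac1N\sum_lR_l^2,\qquad U=\frac1{N(N-1)}\sum_{l\ne l'}R_lR_{l'}\langle X_{l,K},X_{l',K}\rangle.\tag{3.3}$$

The residual mean square $T$ overestimates $v$ by $\|\eta-\hat\eta\|^2$, and $U$ estimates this excess. Such quadratic corrections are familiar from Bickel and Ritov (1988), Robins et al. (2008), and Dicker (2014).

To estimate $A$, compute $T$ on the first half of the sample with the largest admissible $b$, and call it $T_0$. Run the procedure on the second half with the admissible $b$ nearest to $(\kappa_2+T_0^{1/2})^{-1}$. Following (2.4), set

$$\hat A=\{T-U+4\hat c\sin^2(\pi/b)\}_+,$$

where $\hat c$ is the lag one sample autocovariance of the $Y_i$. Define $\hat B$ in the same way, with the alternating weights and with $-\hat c$ in place of $\hat c$. Our estimator is

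$$\hat\gamma=\frac{\hat B^{1/2}-\hat A^{1/2}}{\hat B^{1/2}+\hat A^{1/2}},\tag{3.4}$$

with $0/0=0$. It depends only on $m$ and the data.

A scoring step will recover the parametric variance. Given a sequence $\omega_n\to\infty$, put $\alpha=1/\log\omega_n$. Split the sample into two parts of length $\lfloor\alpha n\rfloor$ and a remaining part of length $n'$. Compute (3.4) on the first part and call it $\tilde\gamma$.

On the second part compute $\hat\eta$ and $U$, using the admissible $b$ nearest to $1/(1-|\tilde\gamma|)$ and alternating weights if $\tilde\gamma<0$. On the third part, with matrices of order $n'$, define

$$\tilde\Sigma=\Sigma_{\tilde\gamma},\qquad P=\tfrac14(1-\tilde\gamma)^2\Sigma_{-1}\tilde\Sigma^{-1},\qquad P_0=P-(\operatorname{tr}P/n')I.$$

Let $\mathbf z$ be the component of $\tilde\Sigma^{-1/2}(Y_i-\hat\eta(x_i))_i$ orthogonal to $\tilde\Sigma^{-1/2}\mathbf 1$, and set

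$$\hat\gamma_*=\tilde\gamma-2\,\frac{\mathbf z^TP_0\mathbf z-U\operatorname{tr}(P_0\tilde\Sigma^{-1})}{\mathbf z^T\mathbf z}.\tag{3.5}$$

## 4 Asymptotic Optimality

We prove that $\hat\gamma$ attains the rate $r_n$ and that no estimator improves on it. We then obtain the limit law of $\hat\gamma_*$ and relax the assumption on the design.

### 4.1 Upper Bound

The following lemma, proved at the end of this subsection, describes the basic procedure.

**Lemma 4.1** *Let $h=\eta-\hat\eta$. Uniformly over $\Theta$ and admissible $b$,*

$$\|h\|^2=O_p(uk/N)=O_p(b\kappa_2u),\qquad \|h\|_\infty^2=O_p(bu),\tag{4.1}$$

$$T-v-\|h\|^2=O_p(uN^{-1/2}),\tag{4.2}$$

$$U-\|h\|^2=O_p\big(u(b\kappa_2/N)^{1/2}+b^2u\,(nb)^{-4m/(4m+1)}\big).\tag{4.3}$$

**Theorem 4.1** *In model (1.1), the estimator (3.4) satisfies*

$$\lim_{t\to\infty}\limsup_{n\to\infty}\sup_\Theta P\{|\hat\gamma-\gamma|>t\,r_n(1-|\gamma|)\}=0.$$

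*Proof:* Write $s=(1-\gamma)\vee\kappa_2$. On the first half $u\asymp s^2$, so $T_0=O_p(s^2)$ by (4.1) and (4.2). Given the design and the pilot, $NT_0/v$ is noncentral $\chi^2_N$. Hence $T_0\ge v/2\ge A/4$ with probability tending to one.

It follows that, for the block length $b$ chosen for the second half, both $bs$ and $1/(bs)$ are $O_p(1)$. Applying Lemma 4.1 conditionally on $b$ gives

$$T-U-v=O_p\big((s^3/n)^{1/2}+(s/n)^{4m/(4m+1)}\big)=O_p(\nu_n(1-\gamma)).$$

The $Y_i$ are stationary and 1-dependent, with bounded fourth moments and lag one autocovariance $-\sigma^2\gamma$. Thus $\hat c=-\sigma^2\gamma+O_p(n^{-1/2})$, and its error contributes only $O_p(s^2n^{-1/2})$ to $\hat A$. By (2.4), $\hat A-A=O_p(\nu_n(1-\gamma))$, so that

$$|\hat A^{1/2}-A^{1/2}|\le\min\{|\hat A-A|/A^{1/2},\,|\hat A-A|^{1/2}\}=O_p(r_n(1-\gamma)).$$

Likewise $\hat B^{1/2}-B^{1/2}=O_p(r_n(1+\gamma))$.

Since $A^{1/2}+B^{1/2}=2\sigma$, (3.4) gives

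$$\hat\gamma-\gamma=\frac{(1-\gamma)(\hat B^{1/2}-B^{1/2})-(1+\gamma)(\hat A^{1/2}-A^{1/2})}{2\sigma+o_p(1)}=O_p\big(\kappa n^{-1/2}+r_n(\kappa)\big).$$

This is $O_p(r_n(\kappa))$ by (2.2). □

*Proof of Lemma 4.1:* For a fixed $g$ with mean zero, (2.5) and (2.6) give

$$E\{\xi_l(g)+e_l\}X_{l,2^j}=\Pi_{2^j}g,\qquad E\{\xi_l(g)+e_l\}^2\|X_{l,2^j}\|^2\le4m^22^j(v+\|g\|^2).$$

As $\hat\eta_{j-1}\in S_{2^j}$, the conditional mean of $\hat\eta_j$ given $\hat\eta_{j-1}$ is $\Pi_{2^j}\eta$. Thus $d_j=E\|\eta-\hat\eta_j\|^2$ satisfies

$$d_j\le C4^{-mj}+\vartheta(v+d_{j-1}).\tag{4.4}$$

Iterating, with $\vartheta\le4^{-m}/2$ and $d_{-1}\le\rho$, yields

$$E\|h\|^2\lesssim k^{-2m}+\vartheta v\lesssim b^2k^{-2m}u.$$

With (3.1), this proves the first part of (4.1). By (2.6), $\|h\|_\infty^2\lesssim k^{1-2m}+k\|h\|^2$, so $E\|h\|_\infty^2\lesssim b^2k^{1-2m}u$. The second part follows because (3.1) gives $b\le k^m\le k^{2m-1}$.

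Now condition on the pilot and put $H=u+\|h\|^2+\|h\|_\infty^2/b=O_p(u)$. Since $R_l=\xi_l(h)+e_l$, (2.5) gives $ER_l^2=v+\|h\|^2$ and $ER_l^4\lesssim H^2$. This proves (4.2).

The vector $R_lX_{l,K}$ has mean $\mu=\Pi_Kh$. Its second moment operator $\Gamma$ has norm $O(H)$, because $ER_l^2\xi_l(g)^2\lesssim H\|g\|^2$ for $g\in S_K$ by (2.5). As $\hat\eta\in S_K$,

$$EU=\|\mu\|^2=\|h\|^2-\|\eta-\Pi_K\eta\|^2=\|h\|^2+O(K^{-2m}).$$

The variance formula for U-statistics gives

$$\operatorname{Var}U\le\frac{4\langle\mu,\Gamma\mu\rangle}N+\frac{2\operatorname{tr}\Gamma^2}{N(N-1)}\lesssim\frac{H\|h\|^2}N+\frac{H^2K}{N^2}.$$

Both $K^{-2m}$ and $K^{1/2}/(Nb^2)$ are of order $(nb)^{-4m/(4m+1)}$, and $b^2u\ge1$. This proves (4.3). □

### 4.2 Lower Bound

Let

$$\zeta_q(x)=q^{-1/2}\sum_{j=1}^q(g_j\cos2\pi jx+g_j'\sin2\pi jx),$$

with independent standard normal coefficients. Then

$$E\{\|\zeta_q\|^2+J(\zeta_q)\}\le2(2\pi q)^{2m}.\tag{4.5}$$

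Given the design, $(\zeta_q(x_i))_i$ has the covariance matrix $G_q$ with entries $q^{-1}\sum_{j\le q}\cos2\pi j(x_i-x_{i'})$.

The next lemma shows that a component of $\eta$ of size $\kappa_2$ masks the small eigenvalues of $L$ as white noise would, although its covariance has rank $o(n)$. A related effect, in which many weak features act as a ridge, appears in Bartlett, Long, Lugosi, and Tsigler (2020). The proof is in the Appendix.

**Lemma 4.2** *There is an absolute constant $C_1$ with the following property. Fix $c_1>0$, and let $\tau=c_1\kappa_2$, $q=\lceil C_1n\tau\rceil$ and $L=\Sigma_{\pm1}$. For all large $n$, with probability at least $0.98$,*

$$L+\tau^2G_q\ge\tfrac14(L+\tau^2I).$$

**Theorem 4.2** *There are $c>0$ and $n_0$, depending only on $(m,\rho,\sigma_+)$, such that the following holds in model (1.1) for $n\ge n_0$. Let $|\gamma|\le1$, $\sigma\in[\sigma_-,\sigma_+]$ and $0\le\Delta\le c\,r_n(1-|\gamma|)$. Put $\gamma'=\gamma-\Delta$ if $\gamma\ge0$ and $\gamma'=\gamma+\Delta$ otherwise. Then every test $\psi$ satisfies*

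$$\sup_{\eta\in\mathcal F}E_{\eta,\gamma,\sigma}\,\psi+\sup_{\eta\in\mathcal F}E_{\eta,\gamma',\sigma}(1-\psi)\ge\tfrac12.$$

*Consequently every estimator $\check\gamma$, even one that uses $\sigma$, satisfies*

$$\max_{\gamma_0\in\{\gamma,\gamma'\}}\ \sup_{\eta\in\mathcal F}P_{\eta,\gamma_0,\sigma}\{|\check\gamma-\gamma_0|\ge\Delta/2\}\ge\tfrac14.$$

*Proof:* By rescaling, take $\sigma=1$ and replace $\rho$ by $\rho_0=\rho/\sigma_+^2$. Take $c,c_1\le1$. By (2.3) and (2.1),

$$\Sigma_{\gamma'}-\Sigma_\gamma=-\Delta L+\nu I,\qquad \nu=\Delta(2\kappa+\Delta)\le2c\,\nu_n(\kappa).$$

Let $\tau$ and $q$ be as in Lemma 4.2, and let $q'=\lceil(n/\bar\kappa)^{2/(4m+1)}\rceil$. Under $\gamma'$, give $\eta$ the law of $\tau\zeta_q$. Under $\gamma$, use the same law if $\kappa\ge\kappa_3$. If $\kappa<\kappa_3$, use instead the law of

$$\tau\zeta_q+\nu^{1/2}\zeta_{q'},$$

with independent summands. In this second case $\nu\le4c(\bar\kappa/n)^{4m/(4m+1)}$, so $\nu q'^{2m}\lesssim c$.

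For large $n$, $\tau^2q^{2m}\lesssim\tau^{2m+2}n^{2m}=c_1^{2m+2}$. By (4.5) and Markov's inequality, we may fix $c_1$ so that, for all small $c$, each prior gives mass at least $0.95$ to the Sobolev ball. Constants below may depend on this $c_1$.

Given the design, the two mixture distributions of $\mathbf Y$ are centered normal. Call their covariances $V$, under $\gamma$, and $V'$, under $\gamma'$. Put $M=(L+\bar\kappa^2I)^{-1}$. On the event of Lemma 4.2, (2.3) gives

$$V\ge\Sigma_\gamma+\tau^2G_q\ge\tfrac1{32}(L+\tau^2I+\kappa^2I)\ge\tfrac1{32}c_1^2M^{-1}.\tag{4.6}$$

The total variation distance between $N(0,V)$ and $N(0,V')$ is at most $2\|V^{-1/2}(V'-V)V^{-1/2}\|_F$. This is trivial if the norm exceeds $1/2$. Otherwise it follows from Pinsker's inequality and $x-\log(1+x)\le x^2$ for $|x|\le1/2$.

By (4.6), the distance between the joint laws of the design and $\mathbf Y$ is therefore at most

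$$0.02+C\,E\|M^{1/2}(V'-V)M^{1/2}\|_F.\tag{4.7}$$

Here $M$ is deterministic, and (2.3) gives $\operatorname{tr}M\le n/(2\bar\kappa)$ and $\operatorname{tr}M^2\le n/(2\bar\kappa^3)$. In both cases $V'-V$ contains the term $-\Delta L$, whose contribution to the norm is at most $\Delta n^{1/2}\lesssim c$.

If $\kappa\ge\kappa_3$, the remaining term is $\nu I$. Now $\nu\le4c(\bar\kappa^3/n)^{1/2}$, so its contribution is $\nu(\operatorname{tr}M^2)^{1/2}\lesssim c$.

If $\kappa<\kappa_3$, the remaining term is $-\nu F$, where $F=G_{q'}-I$ has zero diagonal. The entries of $F$ above the diagonal are centered and uncorrelated, with variance $1/(2q')$. Therefore

$$E\operatorname{tr}(MFMF)\le\frac{(\operatorname{tr}M)^2+\operatorname{tr}M^2}{2q'}\le\frac{(\operatorname{tr}M)^2}{q'},$$

and the expected contribution is at most $\nu(n/\bar\kappa)\,q'^{-1/2}\le4c$.

For small $c$, (4.7) is at most $0.1$. Allowing for the prior mass outside the ball, the two maximal error probabilities sum to at least $1-0.1-2(0.05)>1/2$. The last assertion follows by using the test that picks whichever of $\gamma$ and $\gamma'$ is nearer to $\check\gamma$. □

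By (2.2), $r_n$ has the same order at $\gamma$ and $\gamma'$, so Theorems 4.1 and 4.2 identify the local minimax rate. They also answer the question about sample size.

**Corollary 4.1** *Let $0<t_n\le1$. In model (1.1):*

*(i) $\delta$ can be estimated consistently, uniformly over $\Theta\cap\{\kappa\ge t_n\}$, if and only if $t_n/\kappa_1\to\infty$.*

*(ii) If $t_n/\kappa_1\to\infty$, the hypothesis $|\gamma|=1$ can be tested against $\kappa\ge t_n$ with maximal error probabilities over $\Theta$ tending to zero. If $t_n/\kappa_1\to0$, their sum is eventually at least $1/2$ for every test.*

*Proof:* If $t_n/\kappa_1\to\infty$, then (2.2) gives $\sup_{\kappa\ge t_n}r_n(\kappa)/\kappa\to0$ and $r_n(0)=o(t_n)$. By Theorem 4.1, it suffices to substitute $\hat\gamma$ into $\delta$, and to reject when $1-|\hat\gamma|>t_n/2$.

If $t_n\le C\kappa_1$ along a subsequence, apply Theorem 4.2 with $\kappa=C\kappa_1$ and $\Delta=c\,r_n(\kappa)\asymp\kappa$. The two values of $\delta$ then stay a positive distance apart, which completes (i). To complete (ii), apply it with $\gamma=1$ and $\Delta=t_n$. □

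### 4.3 Efficiency

By Theorem 4.2, the parametric rate is unattainable once $\kappa=o(\kappa_3)$. On the other side of this threshold, even the parametric constant is attainable.

**Theorem 4.3** *Let $\omega_n\to\infty$ be the sequence used in (3.5). In model (1.1), along any sequence of parameters in $\Theta$ with $1-|\gamma|\ge\omega_n\kappa_3$,*

$$\Big(\frac n{1-\gamma^2}\Big)^{1/2}(\hat\gamma_*-\gamma)\to N(0,1)\quad\text{in distribution}.$$

*Proof:* Note that $\alpha^2\omega_n\to\infty$, $n\kappa\ge\omega_n$ and $n'/n\to1$. Replacing $n$ by $\lfloor\alpha n\rfloor$ multiplies $\kappa_2$ and $\kappa_3$ by $O(1/\alpha)$. Thus Theorem 4.1 gives, for $d=\tilde\gamma-\gamma$,

$$d=O_p\big((\kappa/(\alpha n))^{1/2}\big),\qquad d/\kappa=o_p(\alpha^{1/2}).\tag{4.8}$$

In particular, $f_\gamma/f_{\tilde\gamma}=1+O_p(|d|/\kappa)$ uniformly in $\theta$.

With probability tending to one, the second part of the sample has $b\asymp1/\kappa$ and $u\asymp\kappa^2$. Lemma 4.1, with the ratio noted after (2.1), gives

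$$\|h\|^2=O_p\Big(\frac{\kappa^2}{\alpha\omega_n}\Big)=o_p(\alpha\kappa^2),\qquad \|h\|_\infty^2=O_p(\kappa),\qquad U-\|h\|^2=O_p\Big(\frac{(\kappa^3/n)^{1/2}}{\alpha\omega_n^{1/2}}\Big).\tag{4.9}$$

Condition on the first two parts. The eigenvalues of $P$ are the values at $\pi j/(n'+1)$ of the monotone function

$$(1-\tilde\gamma)^2\cos^2(\theta/2)/f_{\tilde\gamma}(\theta)\in[0,1].$$

The substitution $\tan(\theta/2)$ shows that, for $\theta$ uniform on $(0,\pi)$, this function has mean $(1-\tilde\gamma)/2$ and variance $(1-\tilde\gamma^2)/8$. Comparing sums with integrals,

$$\|P_0\|\le1,\qquad \operatorname{tr}P_0^2=n'(1-\tilde\gamma^2)/8+O(1).\tag{4.10}$$

Let $\mathbf y=\tilde\Sigma^{-1/2}\boldsymbol\epsilon$ and $\mathbf g=\tilde\Sigma^{-1/2}(h(x_i))_i$. They are independent and centered, with covariance matrices of norm $O_p(1)$ and $o_p(\alpha)$. The vector $\mathbf z$ is $\mathbf y+\mathbf g$ with its component in one fixed direction removed. This removal changes each quadratic form in (3.5) by $O_p(1)$. In particular,

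$$\mathbf z^T\mathbf z=n'\sigma^2\{1+o_p(\alpha^{1/2})\}.\tag{4.11}$$

We next show that the terms involving $\mathbf g$ are negligible after the correction by $U$. The cross term $\mathbf y^TP_0\mathbf g$ is centered, with variance $o_p(\operatorname{tr}P_0^2)=o_p(n\kappa)$. Put $Q=P_0\tilde\Sigma^{-1}$. Its factors commute, so $\pm Q\le\tilde\Sigma^{-1}$, and (2.3) and (4.10) give

$$\max_i|Q_{ii}|=O_p(1/\kappa),\qquad \|Q\|_F^2=O_p(n/\kappa^3).$$

The form $\mathbf g^TP_0\mathbf g$ has mean $\|h\|^2\operatorname{tr}Q$. By (4.9), its variance is at most

$$2\|h\|^4\|Q\|_F^2+\|h\|_\infty^2\|h\|^2\sum_iQ_{ii}^2=o_p(n\kappa),$$

and $(U-\|h\|^2)\operatorname{tr}Q=o_p((n\kappa)^{1/2})$. The numerator in (3.5) is therefore $\mathbf y^TP_0\mathbf y+o_p((n\kappa)^{1/2})$.

Finally,

$$\operatorname{Cov}\mathbf y=\sigma^2\Big\{\frac{(1-\gamma)^2}{(1-\tilde\gamma)^2}P+\frac{(1+\gamma)^2}{(1+\tilde\gamma)^2}(I-P)\Big\}.$$

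Since $\operatorname{tr}P_0=0$, (4.8) and (4.10) give

$$E\,\mathbf y^TP_0\mathbf y=\sigma^2\Big\{\Big(1+\frac d{1-\tilde\gamma}\Big)^2-\Big(1-\frac d{1+\tilde\gamma}\Big)^2\Big\}\operatorname{tr}P_0^2=\tfrac12\sigma^2n'd\,\{1+o_p(\alpha^{1/2})\}.$$

The centered form is a sum of independent centered $\chi_1^2$ variables with bounded coefficients. Its variance is $\{1+o_p(1)\}\sigma^4n(1-\gamma^2)/4$, which diverges, so Lyapunov's theorem applies. Substituting into (3.5), and using (4.11) and $d\cdot o_p(\alpha^{1/2})=o_p((\kappa/n)^{1/2})$, gives the result. □

### 4.4 Unknown Design Density

The estimators use the design distribution only through the representers $X_{l,k}$ and their inner products. These can be replaced by empirical versions, as in Mukherjee, Newey, and Robins (2017).

**Proposition 4.1** *Let $m\ge2$, and let the $x_i$ be independent with an unknown density $p$ on $[0,1]$ satisfying $p_-\le p\le p_+$ for known positive constants. Then there are estimators for which Theorems 4.1 and 4.3 hold uniformly in $p$.*

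*Proof:* Interpret means, inner products and projections with respect to $p$. Then (2.5) is unchanged, and (2.6) holds up to factors depending on $p_\pm$.

In each run of the basic procedure, set aside half of the stretch. Use the sample covariance of $g(x_i)$ and $g'(x_i)$ over that half in place of $\langle g,g'\rangle$, both in defining the representers and in (3.3). This determines $\hat\eta$ up to a constant, which is all that is needed, and does not require $p$.

By (2.6) and the matrix Bernstein inequality (Tropp, 2012), the empirical covariance operator on $S_K$ is within $O((K\log n/n)^{1/2})$ of the identity with probability tending to one. The same then holds on each subspace of $S_K$. On this event each representer $X$ is replaced by $\Lambda X$, where $\Lambda$ is the inverse covariance operator on the relevant space, and

$$\|\Lambda-I\|\le\beta_n=C(K\log n/n)^{1/2}\to0.$$

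The kernel in (3.3) becomes $\langle X_{l,K},\Lambda X_{l',K}\rangle$.

The recursion (4.4) becomes

$$d_j\le C4^{-mj}+C\vartheta v+(C\vartheta+\beta_n^2)d_{j-1}.$$

With a smaller $c_0$, the last coefficient is again at most $4^{-m}/2$, so (4.1) and (4.2) follow as before. The variance bound for $U$ changes by a constant factor, and its mean changes by at most $\beta_n\|h\|^2=O_p(\beta_nuk/N)$.

Since $k\lesssim n^{1/(m+1)}\le n^{1/3}$, this extra bias is $o_p(uK^{1/2}/N)$, and (4.3) also holds. Beyond Lemma 4.1, the proofs of Theorems 4.1 and 4.3 use only that the $x_i$ are independent, identically distributed and independent of the errors. □

## 5 Discussion

We have determined how well the MA(1) parameter can be estimated in the presence of a smooth function of a random covariate. The function costs nothing asymptotically when $\kappa\gg\kappa_3$, and it determines the rate when $\kappa\ll\kappa_3$. In particular, departures from a unit root of order $1/n$, the scale of the classical tests, cannot be detected reliably over a Sobolev ball of any finite order.

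The lower bound applies to every method, including cross-validation and generalized maximum likelihood. It is a worst-case statement, and does not predict the performance at a single very smooth function such as the sine curve simulated by Gu and Han (2008). We have not determined whether either of those criteria attains $r_n$.

Our estimators are designed to establish the rates. They split the sample repeatedly and have not been tested numerically. Adaptation to an unknown $m$ and sharp constants for $\kappa\lesssim\kappa_3$ are not treated here. The proofs also rely on the design points being independent over time, so they do not cover the case in which time is itself the covariate.

## Appendix

We prove Lemma 4.2 using two published results, in which $C$ is an absolute constant.

**(a)** (Koltchinskii and Lounici, 2017.) If $\hat D$ is the sample second moment matrix of $r$ independent $N(0,D)$ vectors and $\|D\|\le1$, then

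$$E\|\hat D-D\|\le C\{(\operatorname{tr}D/r)^{1/2}+\operatorname{tr}D/r\}.$$

**(b)** (Brailovskaya and van Handel, 2024, spectrum universality.) Let $\mathcal X=\mathcal Z_0+\sum_i\mathcal Z_i$ be a symmetric matrix of order $d$, where $\mathcal Z_0$ is deterministic and the $\mathcal Z_i$ are independent, symmetric and centered, with $\|\mathcal Z_i\|\le R$. Let $\mathcal G$ be a Gaussian matrix whose entries have the same means and covariances. Put

$$s^2=\|E(\mathcal X-\mathcal Z_0)^2\|,\qquad s_*^2=\sup_{|v|=|w|=1}E|\langle v,(\mathcal X-\mathcal Z_0)w\rangle|^2.$$

For $t\ge0$, with probability at least $1-de^{-t}$, the Hausdorff distance between the spectra of $\mathcal X$ and $\mathcal G$ is at most

$$C(s_*t^{1/2}+R^{1/3}s^{2/3}t^{2/3}+Rt).$$

Let $\Phi$ be the $n\times2q$ matrix with rows $\sqrt2(\cos2\pi jx_i,\sin2\pi jx_i)_{j\le q}$. The rows are independent and centered, with identity covariance and squared length $2q$, and $G_q=\Phi\Phi^T/(2q)$.

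Put $D=\tau^2(L+\tau^2I)^{-1}$. Then $0\le D\le I$, and (2.3) gives $D_{ii}\le\tau/2$ and $\operatorname{tr}D/(2q)\le1/(4C_1)$. Define

$$X=\begin{pmatrix}(I-D)^{1/2}\\(2q)^{-1/2}\Phi^TD^{1/2}\end{pmatrix},\qquad \mathcal X=\begin{pmatrix}-I_n&X^T\\X&I_{n+2q}\end{pmatrix}.$$

Since

$$X^TX=(L+\tau^2I)^{-1/2}(L+\tau^2G_q)(L+\tau^2I)^{-1/2},$$

we must show that $X^TX\ge I/4$. The spectrum of $\mathcal X$ consists of the point $1$ and the points $\pm(1+\lambda)^{1/2}$, where $\lambda$ runs over the eigenvalues of $X^TX$.

The Gaussian model is obtained by giving $\Phi$ independent standard normal entries. In that model $X^TX=I+\hat D-D$, with $r=2q$ in (a). For a large enough absolute $C_1\ge1$, Markov's inequality gives $X^TX\ge I/2$ with probability at least $0.99$. On that event $\mathcal G$ has no eigenvalue in $(-\sqrt{3/2},1)$.

Now write the random part of $\mathcal X$ as a sum over the rows of $\Phi$. The parameters in (b) satisfy

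$$R^2\le\max_iD_{ii}\le\tau/2,\qquad s^2=\max\{\|D\|,\operatorname{tr}D/(2q)\}\le1,\qquad s_*\le2(2q)^{-1/2}.$$

Both $\tau$ and $1/q$ decay as powers of $n$. With $d=2n+2q$ and $t=2\log d$, (b) shows that the two spectra are within $0.1$ of each other with probability tending to one.

Thus, for large $n$, with probability at least $0.98$ the matrix $\mathcal X$ has no eigenvalue in $(-1.12,0.9)$. Every eigenvalue of $X^TX$ is then at least $1.12^2-1>1/4$. □
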